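\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\A}{{\cal A}}
\newcommand{\B}{{\cal B}}
\newcommand{\M}{{\cal M}}
\newcommand{\N}{{\cal N}}
\newcommand{\Pk}{{\cal P}_k}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{$\square$\vspace{2mm}}

\begin{document}
\title{Distributed estimation of binary loglinear models\\ from marginal tables of minimal order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At a vertex of degree $d$, the relaxed marginal likelihood of Massam and Wang uses the joint table of the $d$ neighbours. We ask how small the marginal tables of a local method can be. For binary models with pairwise interactions and $d\ge4$, we show that the $k$-way tables generically determine the parameters at the vertex if and only if $k>d/2$. On regular trees and lattices, this threshold is the same for any number of hops. An explicit estimate based on tables of order $\lceil d/2\rceil+2$ is consistent and asymptotically normal at every parameter value. When the interactions lie on a finite grid with largest value $\beta$, the order needed in the worst case on trees is asymptotic to $\frac d\pi\arctan\sinh\frac\beta2$, again for any number of hops.
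\end{abstract}

\section{Introduction}
Let $X=(X_u,\;u\in V)$ be a vector of binary variables following the hierarchical loglinear model generated by the edges of a graph $G=(V,E)$,
\be\label{global}
p(x)\propto\exp\Big\{\sum_{u\in V}\theta_ux_u+\sum_{uu'\in E}\theta_{uu'}x_ux_{u'}\Big\},\qquad x\in\{0,1\}^V.
\ee
The two-way tables of the whole graph are sufficient for $\theta$. Passing from these tables to $\theta$ is, however, a global computation, and in general an intractable one (Bresler, Gamarnik and Shah, 2014; Montanari, 2015). Distributed methods avoid it by looking only at the variables near a given vertex $v$. In exchange, they use tables of much higher order.
\vspace{3mm}

Massam and Wang (2013) take the marginal model of the one-hop or two-hop neighbourhood of $v$ and relax it by allowing all interactions on its outer layer, the buffer. Parallel constructions are given by Meng, Wei, Wiesel and Hero (2014) for Gaussian models and by Mizrahi, Denil and de Freitas (2014). The sufficient statistic of the relaxed model contains the full table of the buffer. If $v$ has degree $d$, this is typically a $d$-way table for one hop, and a much larger one for two hops. The pseudo-likelihood of Besag (1975), whose relation to the marginal method is described in Massam and Wang (2015), also needs the joint values of all the neighbours. So does the interaction screening method of Vuffray, Misra, Lokhov and Chertkov (2016).

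Less is known about smaller tables. Gilotte, Ben Yahmed and Rohde (2022) fit a logistic model from low-order tables by choosing the compatible distribution of maximum entropy, and they observe that the result can be inconsistent. In a related missing-data problem, Ray Choudhury, Verchand, Samworth and Pananjady (2026) estimate logistic coefficients from incomplete covariates without modelling the covariate distribution. The work closest to ours is that of Jayakumar, Shukla, Vuffray, Lokhov and Misra (2026). By truncating the exponential in interaction screening, they learn a model of $\ell_1$ width $\gamma$ to accuracy $\epsilon$ from moments of order $O(\gamma+\log(1/\epsilon))$, without knowing the graph. Their order grows with the accuracy and with the strength of the interactions, and they leave lower bounds open.
\vspace{3mm}

Our question is whether the table of the buffer is really needed: what is the smallest $k$ such that the $k$-way tables of the neighbourhood determine the parameters at $v$ in the relaxed model? We find that half of the neighbours are enough, however strong the interactions, and that half are necessary. For $d\ge 4$ and almost every distribution, the answer is exactly
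$$k=\lfloor d/2\rfloor+1 .$$
Massam and Wang proved that a second hop reduces the variance. One might expect further hops to reduce $k$ as well, since $k=2$ suffices for the whole graph. We show that on regular trees and lattices they do not. We also consider interactions restricted to a finite grid in $[-\beta,\beta]$, as when one has to decide whether each edge is positive, negative or absent. On trees, the order needed for all distributions is then $(\kappa(\beta)+o(1))d$, where
\be\label{kappa}
\kappa(\beta)=\frac1\pi\arctan\sinh\frac\beta2 .
\ee

A word on the scope of the lower bounds is in order. They hold for every method, whatever its cost, that uses only the $k$-way tables of the neighbourhood and assumes nothing about the model outside it. They are not statements about the computational complexity of global methods.
\vspace{3mm}

Section 2 describes the relaxed models and their tables. Section 3 gives an explicit estimate. The minimal order is found in Section 4, and interactions on a grid are treated in Section 5.

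\section{Preliminaries}
\subsection{The relaxed marginal models}
Fix $v\in V$. Let $\N$ be its set of neighbours and $d=|\N|$. For $r\ge1$, let $\M$ be the set of vertices within distance $r$ of $v$. The buffer $\B$ consists of the vertices of $\M$ with a neighbour outside $\M$. We call $\A=\M\setminus\B$ the interior; it contains $v$. Let $E_\A$ be the set of edges meeting $\A$, and put
$$w_\theta(x)=\exp\Big\{\sum_{u\in\A}\theta_ux_u+\sum_{uu'\in E_\A}\theta_{uu'}x_ux_{u'}\Big\},\qquad x\in\{0,1\}^\M.$$
From now on $\theta$ denotes the vector of parameters appearing in $w_\theta$. The relaxed $r$-hop model is the family
\be\label{relaxed}
p(x)=a(x_\B)\,w_\theta(x),
\ee
where $a$ is an arbitrary positive function. It contains the $\M$-marginal of \eqref{global}. For $r=1,2$, these are the models of Massam and Wang (2013).

It is convenient not to require total mass one in \eqref{relaxed}. This is harmless, since measures with the same tables have the same mass. ``Almost every'' refers to Lebesgue measure on $\theta$ or on $(\theta,a)$.

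The parameter to be estimated at $v$ is $\theta^v=(\theta_v,\,\theta_{uv},\;u\in\N)\in\R^{d+1}$. Writing $y$ for the value of $X_v$, the marginal of \eqref{relaxed} on $\{v\}\cup\N$ has the form
\be\label{star}
\tilde a(x)\,e^{y\eta(x)},\qquad \eta(x)=\theta_v+\sum_{u\in\N}\theta_{uv}x_u,\qquad x\in\{0,1\}^\N,
\ee
with $\tilde a>0$. We call \eqref{star} the star model. It is the relaxed one-hop model with $\B=\N$.

We consider two kinds of neighbourhoods. In both, $\B$ is the set of vertices at distance $r$ from $v$.
\begin{itemize}
\item In a {\it tree neighbourhood}, $(\M,E_\A)$ is a tree and every vertex of $\A$ has degree $d$. For $r=1$, this holds in any graph as soon as $\B=\N$.
\item In a {\it lattice neighbourhood}, $d$ is even and $(\M,E_\A)$ is the same as for the origin of the nearest-neighbour lattice $\Z^{d/2}$.
\end{itemize}

\noindent{\bf Remark 1:} Every distribution \eqref{relaxed} is the marginal of a model \eqref{global} on a suitable larger graph, so our lower bounds are not caused by the relaxation. The argument goes back to Younes (1996). Summing out a new vertex joined to a nonempty $S\subset\B$ multiplies $a$ by $1+e^{\ell(x_S)}$, where $\ell$ is any affine function. Take $\ell=t(\sum_Sx_u-|S|+\frac12)$. As $t$ goes from $0$ to $\infty$, so does the coefficient of $\prod_Sx_u$ in $\log(1+e^\ell)$, and replacing one $x_u$ by $1-x_u$ changes its sign. Treating the sets $S$ in order of decreasing size, we obtain any $a$ up to a constant factor.

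\subsection{Marginal tables of order $k$}
The $k$-way tables of $p$ are its marginals on all subsets of $\M$ with at most $k$ elements. Let $\Pk$ be the linear span of the functions of at most $k$ coordinates. It has the basis
$$\chi_S(x)=(-1)^{\sum_{u\in S}x_u},\qquad S\subset\M,\;|S|\le k.$$
Two measures have the same $k$-way tables if and only if they give the same integral to every $f\in\Pk$. We say that the $k$-way tables {\it determine} $\theta^v$ at $p$ if every member of \eqref{relaxed} with the same $k$-way tables as $p$ has the same $\theta^v$. This is necessary for consistent estimation.

\begin{lemma}\label{incons}
Let $p,p'$ be positive probability distributions with the same $k$-way tables. If a parameter takes different values at $p$ and $p'$, no function of the observed $k$-way tables estimates it consistently at both.
\end{lemma}
\pf Let $N$ be the sample size and $s+1$ the number of cells. The arrays with zero $k$-way tables form a rational subspace containing $p'-p$. This subspace therefore contains an integer array $m_N=N(p'-p)+O(1)$. The number of arrays of counts $n$ with total $N$ and $\|n-Np\|\le\sqrt N$ is of order $N^{s/2}$. By Stirling's formula, the probability of each such $n$ under $p$, and that of $n+m_N$ under $p'$, is at least a constant times $N^{-s/2}$. Since $n$ and $n+m_N$ have the same $k$-way tables, the total variation distance between the two laws of the observed tables stays bounded away from $1$.
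\epf

We will use the linear map $L_\theta$ defined by
\be\label{L}
(L_\theta f)(x_\B)=\sum_{x_\A}f(x)w_\theta(x),\qquad\mbox{so that}\qquad \sum_xf(x)p(x)=\sum_{x_\B}a(x_\B)(L_\theta f)(x_\B).
\ee
Its entries are polynomials in the variables $\lambda_j=e^{\theta_j}$, and so make sense for complex $\lambda$. If a matrix with polynomial entries has rank $s$ at one complex point $\lambda$, one of its $s\times s$ minors is a nonzero polynomial. Its rank is then at least $s$ for almost every real $\theta$. We refer to this argument as {\it specialization}.

\section{The split-neighbourhood estimator}
The odds $e^{\eta(x)}$ depend on all $d$ neighbours, but they are the ratio of two functions, each of which depends on only half of them. Partition $\N$ into sets $\N_0,\N_1$ of size at most $\lceil d/2\rceil$. For $\tau=(\tau_v,\,\tau_u,\;u\in\N)$, let
$$\eta_{0,\tau}(x)=\sum_{u\in\N_0}\tau_ux_u,\qquad \eta_{1,\tau}(x)=\tau_v+\sum_{u\in\N_1}\tau_ux_u,\qquad \xi(x)=(1,\,x_u,\;u\in\N)^t,$$
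and define the estimating function
\be\label{psi}
\psi_\tau(y,x)=\xi(x)\Big\{y\,e^{-\eta_{1,\tau}(x)}-(1-y)\,e^{\eta_{0,\tau}(x)}\Big\}.
\ee
Interaction screening (Vuffray et al., 2016) corresponds to putting half of every coefficient in each exponent. Here each exponent receives half of the variables. A similar halving of degrees is used by Smolensky (1987) in circuit complexity.

Let $\Psi_N(\tau)$ be the average of $\psi_\tau(X_v,X_\N)$ over a sample of size $N$. Let $\tilde\theta^v$ be a solution of $\Psi_N(\tau)=0$ of smallest norm.

\begin{theorem}\label{split}
Let $G$ and $r$ be arbitrary and let $k\ge\lceil d/2\rceil+2$. The $k$-way tables determine $\theta^v$ at every distribution of the relaxed model. The estimate $\tilde\theta^v$ is a function of the observed $k$-way tables, it exists with probability tending to one, and $\sqrt N(\tilde\theta^v-\theta^v)$ is asymptotically normal with mean zero and covariance $H^{-1}\Sigma H^{-1}$, where
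$$H=\sum_x\tilde a\,e^{\eta_{0,\theta^v}}\,\xi\xi^t,\qquad \Sigma=\sum_x\tilde a\,e^{2\eta_{0,\theta^v}}(1+e^{-\eta})\,\xi\xi^t.$$
\end{theorem}
\pf Every coordinate of $\psi_\tau$ belongs to $\Pk$. So $\Psi_N$ is a function of the observed $k$-way tables, and $\Psi(\tau)=E\psi_\tau$ is a function of the true ones. By \eqref{star},
$$\Psi(\tau)=\sum_x\tilde a(x)\,e^{\eta_{0,\tau}(x)}\Big(e^{\langle\theta^v-\tau,\xi(x)\rangle}-1\Big)\xi(x).$$
We have $t(e^t-1)>0$ for $t\neq0$, and the vectors $\xi(x)$ span $\R^{d+1}$. Hence $\langle\theta^v-\tau,\Psi(\tau)\rangle>0$ for all $\tau\ne\theta^v$. Thus $\theta^v$ is the only zero of $\Psi$, which proves the first statement.

At $\tau=\theta^v$, the derivative of $\Psi$ is $-H$, which is invertible, and the covariance of $\psi_\tau$ is $\Sigma$. By the implicit function theorem, when the observed frequencies are close to the true probabilities, $\Psi_N$ has exactly one zero in a fixed neighbourhood of $\theta^v$, and this zero is a smooth function of the frequencies. Since $\Psi_N\to\Psi$ uniformly on compact sets almost surely, there is eventually no other zero of norm at most $\|\theta^v\|+1$. The delta method gives the limit law.
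\epf

\noindent{\bf Remark 2:} The same proof applies to pairwise models with any finite numbers of levels. One compares each nonzero level of $X_v$ with the level $0$, and takes for $\xi$ the constant and the indicators of the nonzero levels of the neighbours.

\section{The minimal order of the tables}
We now show that the order in Theorem \ref{split} is nearly minimal, and we find the exact generic threshold. Both directions use specialization at the complex point
\be\label{point}
\lambda_u=\ii\quad(u\in\A),\qquad\lambda_{uu'}=-1\quad(uu'\in E_\A).
\ee
We write $w_*$ and $L_*$ for $w_\theta$ and $L_\theta$ at this point.

\subsection{Tables of order at most $d/2$}
Let $\bar\N(u)$ consist of $u$ and its neighbours. For a finite set of vertices $W$, define
$$O(W)=\{u:\;|\bar\N(u)\cap W|\mbox{ is odd}\}.$$
The next lemma holds for any graph. The orthogonality computation in its proof is borrowed from the theory of quantum codes associated with graphs (Schlingemann and Werner, 2002).

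\begin{lemma}\label{code}
Suppose that $|O(W)|>2k$ for every nonempty $W\subset\A$. For almost every $\theta$, every $a>0$ and every $\theta'$ close enough to $\theta$, there is $a'>0$ such that $aw_\theta$ and $a'w_{\theta'}$ have the same $k$-way tables.
\end{lemma}
\pf Let $1_W$ be the indicator vector of $W\subset\A$, and let $\oplus$ be addition modulo $2$. Since $\ii^{s\oplus t}=\ii^s\,\ii^t(-1)^{st}$ for $s,t\in\{0,1\}$, we have
$$w_*(x\oplus1_W)=w_*(x)\,w_*(1_W)\,\chi_{O(W)}(x).$$
Using $|w_*|=1$, we obtain
\begin{eqnarray*}
\sum_{x_\B}(L_*\chi_S)\overline{(L_*\chi_T)}&=&\sum_x\sum_{W\subset\A}\chi_S(x\oplus1_W)\,w_*(x\oplus1_W)\,\chi_T(x)\,\overline{w_*(x)}\\
&=&2^{|\M|}\sum_{W\subset\A:\;O(W)=S\triangle T}\chi_S(1_W)\,w_*(1_W).
\end{eqnarray*}
If $|S|,|T|\le k$, only $W=\emptyset$ can contribute. The functions $L_*\chi_S$, $|S|\le k$, are therefore nonzero and orthogonal. By specialization, $L_\theta$ is injective on $\Pk$ for almost every $\theta$.

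Fix such a $\theta$. Let $F_\theta$ be the linear map sending $a$ to $(\sum_x\chi_S\,a\,w_\theta,\;|S|\le k)$. By \eqref{L}, it is the transpose of the restriction of $L_\theta$ to $\Pk$, so it is onto. For $\theta'$ near $\theta$, put
$$a'=a+F_{\theta'}^t(F_{\theta'}F_{\theta'}^t)^{-1}(F_\theta-F_{\theta'})a .$$
Then $F_{\theta'}a'=F_\theta a$. Moreover $a'\to a$ as $\theta'\to\theta$, so $a'$ is eventually positive.
\epf

\begin{lemma}\label{odd}
Let $d\ge4$. In the $d$-regular tree, and in $\Z^{d/2}$ when $d$ is even, every finite nonempty set $W$ satisfies $|O(W)|\ge d+1$.
\end{lemma}
\pf Consider first the tree. If $|W|=1$, then $|O(W)|=d+1$. Otherwise take $u,u'\in W$ at maximal distance. Each of the $d-1$ neighbours $z$ of $u$ lying farther from $u'$ satisfies $\bar\N(z)\cap W=\{u\}$. The same holds with $u$ and $u'$ exchanged, so $|O(W)|\ge2(d-1)\ge d+1$.

Now consider the lattice. For each of the $d$ signed unit vectors $\ve$, choose $u_\ve\in W$ maximizing $\langle\ve,\cdot\rangle$, and put $z_\ve=u_\ve+\ve$. Then
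\be\label{tip}
\bar\N(z_\ve)\cap W=\{z_\ve-\ve\},
\ee
so the $z_\ve$ are $d$ distinct points of $O(W)$. Suppose that for some $W$ they are the only ones, and take such a $W$ of minimal size.

Let $\ve,\vf$ be orthogonal signed unit vectors. Among the points of $W$ maximizing $\langle\ve+\vf,\cdot\rangle$, take a maximal progression $u',\,u'+(\ve-\vf),\ldots,u$, possibly with $u=u'$. Then $\bar\N(u+\ve)\cap W=\{u\}$ and $\bar\N(u'+\vf)\cap W=\{u'\}$. Thus $u+\ve$ and $u'+\vf$ lie in $O(W)$, and \eqref{tip} identifies them as $z_\ve$ and $z_\vf$. Hence $z_\ve-z_\vf$ is an integer multiple of $\ve-\vf$. Since $d/2\ge2$, the coordinate sums of all the points of $O(W)$ have the same parity. After a translation, we may assume that it is even.

Let $W_0,W_1$ be the even and odd parts of $W$, and let $\Delta$ be the adjacency operator of the lattice. Working modulo $2$, we have $1_{O(W)}=(I+\Delta)1_W$. The odd and even parts of this identity give
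$$1_{W_1}=\Delta1_{W_0},\qquad 1_{O(W)}=(I+\Delta^2)1_{W_0}.$$
The first equation shows that $W_0$ is nonempty. So is $W_1$, because it contains $u+\ve$ for any $u$ maximizing $\langle\ve,\cdot\rangle$ on $W_0$. Modulo $2$, the operator $\Delta^2$ is the sum of the translations by the vectors $2\ve$. Choose $u_0\in W_0$ and put $W'=\{u:\;u_0+2u\in W_0\}$. The second equation gives $u_0+2\,O(W')\subset O(W)$. So $|O(W')|\le d$ and $0<|W'|<|W|$, a contradiction.
\epf

\subsection{Tables of order greater than $d/2$}
In the next two lemmas we work in the star model, with $d\ge4$ and $k=\lfloor d/2\rfloor+1$, and we write $a$ for $\tilde a$. Here $(L_\theta f)(x)=f(0,x)+e^{\eta(x)}f(1,x)$. The unbiased estimating functions of order $k$ form the space
$$K_\theta=\{f\in\Pk:\;L_\theta f=0\}.$$
Its elements give linear identities between correlations, of the kind studied by Fisher (1959). Since $d$ equals $2k-1$ or $2k-2$, and $k\ge3$, we have for every $\theta$
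\be\label{m}
\dim K_\theta\ \ge\ m:=\sum_{j\le k}\binom{d+1}{j}-2^d=\binom{2k-1}{k}\ \ge\ \binom{2k-1}{2}\ \ge\ 2d .
\ee
So there are more equations than parameters. We must show that enough of them remain informative against every alternative $\theta'$. For $Z\subset\{0,1\}^\N$, let $K_\theta(Z)$ be the space of $f\in K_\theta$ that vanish outside $\{0,1\}\times Z$.

\begin{lemma}\label{support}
For almost every $\theta$ and every $Z$, we have $\dim K_\theta(Z)\le m\,|Z|\,2^{-d}$.
\end{lemma}
\pf The space $K_\theta(Z)$ is the kernel of a matrix with polynomial entries in $\lambda$. By specialization, it is enough to prove the bound over $\mathbb C$ at the point \eqref{point}. There $e^{\eta}$ becomes $\ii\chi_\N$, so that for $S\subset\N$,
$$L_*\chi_S=\chi_S\,(1+\ii\chi_\N),\qquad L_*\chi_{\M\setminus S}=-\ii\,L_*\chi_S .$$
The functions $L_*\chi_S$, $S\subset\N$, are linearly independent. Hence the kernel $K_*$ has the basis
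$$\chi_{\M\setminus S}+\ii\chi_S,\qquad S\subset\N,\quad d+1-k\le|S|\le k .$$
These $m$ functions are orthogonal and have constant modulus. All diagonal entries of the orthogonal projector onto $K_*$ therefore equal $m2^{-d-1}$. The projector onto $K_*(Z)$ has diagonal entries no larger than this, and they vanish outside $\{0,1\}\times Z$. Its trace is thus at most $m|Z|2^{-d}$.
\epf

\begin{lemma}\label{generic}
Let $\theta$ satisfy the conclusion of Lemma \ref{support}. For almost every $a$, the $k$-way tables determine $\theta$ at $aw_\theta$.
\end{lemma}
\pf Let $\theta'\ne\theta$, let $\eta'$ be its log-odds function, and let $Z=\{x:\eta(x)=\eta'(x)\}$. For $f\in K_{\theta'}$,
$$(L_\theta f)(x)=f(1,x)\,\big(e^{\eta(x)}-e^{\eta'(x)}\big).$$
So the kernel of $L_\theta$ on $K_{\theta'}$ is $K_{\theta'}(Z)$. This space equals $K_\theta(Z)$, because $\eta=\eta'$ on $Z$. By \eqref{m} and Lemma \ref{support},
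\be\label{codim}
\dim L_\theta(K_{\theta'})\ \ge\ 2d\,(1-|Z|2^{-d}).
\ee
If some $a'w_{\theta'}$ has the same $k$-way tables as $aw_\theta$, then \eqref{L} shows that $a\perp L_\theta(K_{\theta'})$.

Now fix $Z$ and consider all the $\theta'\ne\theta$ that give rise to it. If $|Z|\le1$, they form a set of dimension at most $d+1$, and the right-hand side of \eqref{codim} is at least $15d/8>d+1$. If $|Z|\ge2$, they satisfy two independent linear equations and form a set of dimension at most $d-1$. A nonzero affine function vanishes on at most half of the cube, so the right-hand side of \eqref{codim} is then at least $d$.

The set of pairs $(\lambda',a)$, with $\lambda'=e^{\theta'}$ giving rise to $Z$ and $a\perp L_\theta(K_{\theta'})$, is semialgebraic. The dimension of a semialgebraic set is at most that of its projection plus the largest dimension of a fibre, and projections do not increase dimension (see Bochnak, Coste and Roy, 1998). In both cases, our set therefore has dimension less than $2^d$, and its projection on the coordinate $a\in\R^{2^d}$ is a null set. There are finitely many $Z$.
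\epf

We can now state the main result of this section.

\begin{theorem}\label{half}
Consider the relaxed $r$-hop model of a tree or lattice neighbourhood, with $d\ge4$ and any $r\ge1$.
\begin{enumerate}
\item[(1.)] Let $k\le d/2$. For almost every $\theta$ and every $a$, each $\theta'$ close enough to $\theta$ is the parameter of a distribution with the same $k$-way tables as $aw_\theta$. In particular, no component of $\theta$ has a consistent estimate based on the $k$-way tables.
\item[(2.)] Let $k>d/2$. At almost every distribution of the model, the $k$-way tables determine $\theta^v$. The tables within $\{v\}\cup\N$ suffice.
\end{enumerate}
\end{theorem}
\pf For $W\subset\A$, the set $O(W)$ is the same as in the infinite tree or lattice. So (1.) follows from Lemmas \ref{incons}, \ref{code} and \ref{odd}.

For (2.), we may take $k=\lfloor d/2\rfloor+1$. The function $\tilde a$ in \eqref{star} is a linear image $R_\theta a$ of $a$, and the entries of $R_\theta$ are polynomials in $\lambda$. There are $d$ disjoint paths from $\N$ to $\B$ that avoid $v$, each of length $r-1$. Give the edges of these paths the value $\lambda=2$, give all other parameters the value $\lambda=1$, and let $a$ depend only on the ends of the paths. On such $a$, the map $R_\theta$ is a multiple of the $d$-fold tensor power of the invertible matrix $\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)^{r-1}$. By specialization, $R_\theta$ is onto for almost every $\theta$.

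For almost every $\theta$, Lemma \ref{generic} also applies to $\theta^v$. The exceptional $\tilde a$ then form a null set, and so does its preimage under the surjective linear map $R_\theta$. Finally, two members of \eqref{relaxed} with the same $k$-way tables have marginals \eqref{star} with the same $k$-way tables. This proves (2.).
\epf

\noindent{\bf Example 1} On the four-neighbour lattice, the one-hop and two-hop relaxed likelihoods use a four-way and an eight-way table respectively. By Theorem \ref{half}, three-way tables generically suffice. Here $m=10$. Calling the neighbours $1,2,3,4$, six of the ten equations are
$$E\big[X_v\,e^{-\theta_v-\theta_{1v}X_1-\theta_{2v}X_2}\big]=E\big[(1-X_v)\,e^{\theta_{3v}X_3+\theta_{4v}X_4}\big]$$
and those obtained by permuting the neighbours. On the cubic lattice, the four-way tables of the one-hop neighbourhood generically suffice, while the three-way tables of an arbitrarily large neighbourhood do not.

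\section{Interactions on a finite grid}
The alternatives in Theorem \ref{half}(1.) are close to $\theta$. If the interactions can take only finitely many values, smaller tables may be enough. The exact factorization of the odds in Section 3 can then be replaced by an approximate one, which leads to a problem of rational approximation.

\subsection{Rational approximation of an exponential on the integers}
We use logarithmic potentials of densities bounded by $1$. This constraint is the usual one for polynomials on a discrete set; see Rakhmanov (1996) and, for rational functions, Beckermann and Gryson (2010). In our problem the relevant density is explicit. For $\beta>0$, let $s=\sinh(\beta/2)$ and $b=1/\cosh(\beta/2)$, and define
$$\rho(t)=\frac2\pi\arcsin\min\Big(1,\frac{st}{\sqrt{1-t^2}}\Big)\quad(0\le t<1),\qquad\rho(t)=0\quad\mbox{elsewhere}.$$
Thus $\rho=1$ on $[b,1)$. For a density $0\le\sigma\le1$ supported in $[0,1]$, write $U_\sigma(z)=\int\log|z-t|\,\sigma(t)\,dt$. This function is continuous on $\mathbb C$. Put $U=U_\rho$.

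\begin{lemma}\label{potential}
We have $\int\rho=2\kappa(\beta)$. The function $\Phi(x)=U(-x)-U(x)-\beta x$ is zero on $[0,b]$ and negative on $(b,1]$.
\end{lemma}
\pf Let $c_\phi=\sin\phi/\sqrt{s^2+\sin^2\phi}$. Then $\rho(t)=\frac2\pi\int_0^{\pi/2}{\bf1}(c_\phi<t<1)\,d\phi$, so
$$\int\rho=1-\frac2\pi\int_0^{\pi/2}c_\phi\,d\phi=1-\frac2\pi\arcsin b=\frac2\pi\arctan s .$$
For $0<x<1$, put $\zeta=sx/\sqrt{1-x^2}$. For $x\ne c_\phi$,
$$\frac{d}{dx}\int_{c_\phi}^1\log\frac{x+t}{|x-t|}\,dt=\log\frac{1-x^2}{|c_\phi^2-x^2|}=\log\frac{s^2+\sin^2\phi}{|\zeta^2-\sin^2\phi|}.$$
The classical formula for the potential of the arcsine law gives
\begin{eqnarray*}
\frac2\pi\int_0^{\pi/2}\log(s^2+\sin^2\phi)\,d\phi&=&2\,\mathrm{arcsinh}\,s-\log4\ =\ \beta-\log 4,\\
\frac2\pi\int_0^{\pi/2}\log|\zeta^2-\sin^2\phi|\,d\phi&=&2\,\mathrm{arccosh}\max(1,\zeta)-\log4 .
\end{eqnarray*}
By Fubini's theorem, $\Phi$ is the primitive of $-2\,\mathrm{arccosh}\max(1,\zeta)$ vanishing at $0$. Finally, $\zeta\le1$ if and only if $x\le b$.
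\epf

We next discretize these potentials. For an integer $n\ge1$, let $q=n/2$ and $\Gamma=\{j/q-1:\;0\le j\le n\}$. This is a symmetric grid in $[-1,1]$ with spacing $1/q$. Given $\sigma$, put $F(t)=\int_{-\infty}^t\sigma$ and
$$\Gamma_\sigma=\{t\in\Gamma:\;\lfloor qF(t)\rfloor>\lfloor qF(t-1/q)\rfloor\},\qquad\omega_\sigma(z)=\prod_{t\in\Gamma_\sigma}(z-t).$$
Then $|\Gamma_\sigma|=\lfloor q\int\sigma\rfloor$, and $q^{-1}\sum_{t\in\Gamma_\sigma}\delta_t$ converges weakly to $\sigma(t)dt$ as $n\to\infty$. Moreover,
\be\label{discrete}
\frac1q\sum_{t\in\Gamma_\sigma}\log\max(|z-t|,1/q)\longrightarrow U_\sigma(z)\qquad\mbox{uniformly on compact sets.}
\ee
Indeed, if both kernels are truncated at a fixed $\epsilon<1$, uniform convergence follows from weak convergence and equicontinuity. This truncation changes the right-hand side by at most $2\epsilon$. It changes the left-hand side by at most $2\epsilon+2q^{-1}\log q$, because the points are $1/q$ apart.

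By \eqref{discrete}, we have $|\omega_\sigma(z)|\le e^{qU_\sigma(z)+o(q)}$ on compact sets, with equality when $z$ is at distance at least $1/q$ from $\Gamma_\sigma$. We also have $|\omega_\sigma'(t)|=e^{qU_\sigma(t)+o(q)}$ uniformly for $t\in\Gamma_\sigma$.

\begin{lemma}\label{rational}
Let $\beta>0$.
\begin{enumerate}
\item[(1.)] Let $c>\kappa(\beta)$. For large $n$, there are real polynomials $P,Q$ of degree at most $cn$, positive on $\{0,\ldots,n\}$, such that $\max_{0\le j\le n}|\log(P(j)/Q(j))-\beta j|\to0$ as $n\to\infty$.
\item[(2.)] Let $0<c<\kappa(\beta)$ and $C>1$. For large $n$, the only polynomials $P,Q$ of degree at most $cn$ such that
$$e^{\beta j}|Q(j)|\le|P(j)|\le Ce^{\beta j}|Q(j)|,\qquad j=0,\ldots,n,$$
are $P=Q=0$.
\end{enumerate}
\end{lemma}
\pf After an affine change of variable and a rescaling of $P$, we may work on $\Gamma$, with $e^{q\beta t}$ in place of $e^{\beta j}$.

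We begin with (1.). On the real line, define $g_0(x)=U(-|x|)-\beta\max(x,0)$. Then $g_0(-x)-g_0(x)=\beta x$. By Lemma \ref{potential} and continuity, there is $x_1>1$ such that
\be\label{g0}
g_0=U\mbox{ on }(-\infty,b],\qquad g_0\le U\mbox{ on }(-\infty,x_1].
\ee
The function $U$ is $C^1$ on $(-\infty,b)$, since $\rho$ is locally Lipschitz there, and $g_0$ is smooth on $(0,\infty)$. So $g_0$ is $C^1$ on $\R$. Its derivative has finite limits at $\pm\infty$, and therefore has a bounded modulus of continuity $\varpi$ with $\varpi(0+)=0$.

Let $\varphi_\epsilon$ be the $N(0,\epsilon^2)$ density and let $g(z)=\int g_0(t)\varphi_\epsilon(z-t)\,dt$. This function is entire, real on $\R$, and satisfies $g(-z)-g(z)=\beta z$. Expand $g_0$ to first order at $x=\mathrm{Re}\,z$. The convolution reproduces the affine part, whose real part at $z$ is $g_0(x)$. Also, $|\varphi_\epsilon(z-t)|\le e^2\varphi_\epsilon(x-t)$ when $|\mathrm{Im}\,z|\le2\epsilon$. Bounding the remainder, we get
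\be\label{smooth}
|\mathrm{Re}\,g(z)-g_0(\mathrm{Re}\,z)|\le\epsilon\,\delta_\epsilon\quad\mbox{for }|\mathrm{Im}\,z|\le2\epsilon,\qquad \delta_\epsilon=e^2\int|t|\,\varpi(\epsilon|t|)\,\varphi_1(t)\,dt,
\ee
and $\delta_\epsilon\to0$ as $\epsilon\to0$. Put $\alpha=2(c-\kappa(\beta))$. Fix $\epsilon<1$ so small that $2\delta_\epsilon<\alpha$ and $\cosh\epsilon\le x_1$.

Let $T_l$ be the Chebyshev polynomial of degree $l=\lfloor\alpha q\rfloor$, and let $\Omega=\omega_\rho T_l$. Let $Q$ interpolate $e^{qg}$ at the zeros of $\Omega$, counted with multiplicity. It is real, of degree less than $q(2\kappa(\beta)+\alpha)=cn$. Let ${\cal E}$ be the ellipse $\{\cos(\phi+\ii\epsilon):\phi\in\R\}$, positively oriented. Hermite's formula states that
\be\label{hermite}
e^{qg(t)}-Q(t)=\frac{\Omega(t)}{2\pi\ii}\oint_{\cal E}\frac{e^{qg(z)}}{\Omega(z)(z-t)}\,dz,\qquad t\in[-1,1].
\ee
On ${\cal E}$ we have $|T_l|\ge\sinh(l\epsilon)$. By \eqref{g0} and \eqref{smooth}, we also have there
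$$U(z)\ge U(\mathrm{Re}\,z)\ge g_0(\mathrm{Re}\,z)\ge\mathrm{Re}\,g(z)-\epsilon\delta_\epsilon .$$
The integral in \eqref{hermite} is therefore at most $e^{q\epsilon(\delta_\epsilon-\alpha)+o(q)}$ in modulus.

If $t\in\Gamma$ and $t\ge b+1/q$, then $t\in\Gamma_\rho$ and $\Omega(t)=0$. At the other points of $\Gamma$, we have $U(t)=g_0(t)+o(1)$ and $|T_l(t)|\le1$, so that $|\Omega(t)|\le e^{qg(t)+q\epsilon\delta_\epsilon+o(q)}$. Hence
$$\max_{t\in\Gamma}|Q(t)e^{-qg(t)}-1|\le e^{q\epsilon(2\delta_\epsilon-\alpha)+o(q)}\to0 .$$
Taking $P(t)=Q(-t)$ proves (1.).

We turn to (2.). Choose $\beta'<\beta$ with $\kappa(\beta')>c$, and now let $\rho$ and $U$ be those associated with $\beta'$. Let $\sigma=\rho\,{\bf1}_{[t_0,1]}$, with $t_0>0$ so small that $\int\sigma>2c$. Then $\Gamma_\sigma\subset[t_0,1]$, and $|\Gamma_\sigma|>cn$ for large $n$. The kernel $\log\frac{x+t}{|x-t|}$ is positive for $x,t>0$, so Lemma \ref{potential} gives
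$$U_\sigma(-x)-U_\sigma(x)\le U(-x)-U(x)\le\beta'x,\qquad t_0\le x\le1.$$
With $\gamma=(\beta-\beta')t_0>0$, it follows from \eqref{discrete} that
\be\label{gain}
e^{-q\beta t}\,|\omega_\sigma(-t)|\le e^{-q\gamma+o(q)}\,|\omega_\sigma'(t)|,\qquad t\in\Gamma_\sigma.
\ee
Let $m_Q$ and $m_P$ be the maxima over $\Gamma_\sigma$ of $|Q(t)/\omega'_\sigma(t)|$ and $|P(-t)/\omega'_\sigma(t)|$ respectively. Lagrange's formula on $\Gamma_\sigma$, applied to $Q(z)$ and to $P(-z)$, gives
$$|Q(-t)|\le\frac{n}{2t_0}\,m_Q\,|\omega_\sigma(-t)|,\qquad|P(t)|\le\frac{n}{2t_0}\,m_P\,|\omega_\sigma(-t)|,\qquad t\in\Gamma_\sigma.$$
By hypothesis, $|Q(t)|\le e^{-q\beta t}|P(t)|$ and $|P(-t)|\le Ce^{-q\beta t}|Q(-t)|$. Combining these inequalities with \eqref{gain}, we obtain $m_Q\le e^{-q\gamma+o(q)}m_P$ and $m_P\le e^{-q\gamma+o(q)}m_Q$. The error terms do not depend on $P$ or $Q$. For large $n$ this forces $m_P=m_Q=0$, and so $P=Q=0$.
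\epf

The second part of the lemma has a dual form. We obtain it by symmetrization (Minsky and Papert, 1969) and linear programming duality, which is used for rational approximation by Sherstov (2013). For $z\in\{0,1\}^n$, write $|z|=\sum z_i$.

\begin{lemma}\label{dual}
Let $0<c<\kappa(\beta)$ and $C>1$. For large $n$, there are positive functions $\alpha^0,\alpha^1$ on $\{0,1\}^n$ such that, for every function $f$ of at most $cn$ coordinates,
$$\sum_z\alpha^0(z)\,e^{y\beta|z|}f(z)=C^y\sum_z\alpha^1(z)\,e^{y\beta|z|}f(z),\qquad y=0,1 .$$
\end{lemma}
\pf Consider the subspace of $\R^{2(n+1)}$ formed by the vectors
$$\big(P(j)-e^{\beta j}Q(j),\;\;Ce^{\beta j}Q(j)-P(j)\big)_{0\le j\le n},\qquad\deg P,\ \deg Q\le cn .$$
If such a vector is nonnegative, then $Q(j)\ge0$ and $P(j)\ge 0$ for all $j$, and it is zero by Lemma \ref{rational}(2.). The theorem of Stiemke (1915) states that a subspace containing no nonzero nonnegative vector is orthogonal to a strictly positive vector. Call this vector $(\alpha_j^0,\alpha_j^1)_j$. Taking $Q=0$ and then $P=0$, we get
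$$\sum_j(\alpha_j^0-\alpha_j^1)P(j)=0,\qquad\sum_j(\alpha_j^0-C\alpha_j^1)e^{\beta j}Q(j)=0.$$
Put $\alpha^i(z)=\alpha^i_{|z|}/\binom n{|z|}$. The average of $\prod_{i\in S}z_i$ over $\{|z|=j\}$ is $\binom j{|S|}/\binom n{|S|}$, a polynomial of degree $|S|$ in $j$. The result follows by linearity.
\epf

\subsection{The critical order}
Fix $h>0$ and a positive integer multiple $\beta$ of $h$. Let $\Lambda=h\Z\cap[-\beta,\beta]$. The main effects $\theta_u$ and the function $a$ remain arbitrary.

\begin{theorem}\label{grid}
Let $c>0$ and $c\neq\kappa(\beta)$. There is $d_0=d_0(\beta,h,c)$ such that the following holds for all $d\ge d_0$ and all $r\ge1$.
\begin{enumerate}
\item[(1.)] Let $c>\kappa(\beta)$ and $k\ge cd$. In any graph, two distributions of the relaxed model with interactions in $\Lambda$ and the same $k$-way tables have the same interactions $\theta_{uv}$, $u\in\N$.
\item[(2.)] Let $c<\kappa(\beta)$ and $k\le cd$. In a tree neighbourhood, let $v'\in\N$. There are distributions $p_\tau$, $\tau\in[-\beta,\beta]$, in the relaxed model, all with the same $k$-way tables, such that $p_\tau$ has interaction $\tau$ on the edge $vv'$ and interaction $\beta$ on every other edge of $E_\A$.
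\end{enumerate}
\end{theorem}
\pf For (1.), let $p,p'$ have different interactions at $v$, and let $\eta,\eta'$ be their log-odds functions. The values of $\eta'-\eta$ lie in $\ell_0+h\Z$ for some $|\ell_0|\le h/2$. Put $\ell=\eta'-\eta-\ell_0$. This affine function is not identically zero. Wherever $\ell\ne0$, the difference $\eta'-\eta$ has the sign of $\ell$ and absolute value at least $h/2$.

The slopes of $\bar\eta=(\eta+\eta')/2$ lie in the finite set $\frac h2\Z\cap[-\beta,\beta]$. Group the neighbours according to their slope, and fix $c'$ with $\kappa(\beta)<c'<c$. Since $\kappa$ is increasing, Lemma \ref{rational}(1.) applies with $c'$ to each group with nonzero slope, $j$ being the sum of the variables in the group. For a negative slope we exchange $P$ and $Q$. For a group of bounded size we take $Q=1$ and interpolate exactly. Multiplying these approximations and including the constant term of $\bar\eta$, we obtain positive polynomials $P,Q$ on $\{0,1\}^\N$, of degree at most $c'd+O(1)$, with
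$$|\log(P/Q)-\bar\eta|<h/4 .$$
The constant in $O(1)$ depends only on $\beta,h,c'$. For large $d$, the function
$$f(y,x)=\ell(x)\{yQ(x)-(1-y)P(x)\}$$
therefore belongs to $\Pk$. Wherever $\ell\neq0$, the number $\log(P/Q)$ lies strictly between $\eta$ and $\eta'$. Hence, by \eqref{star},
$$E_pf=\sum_x\tilde a\,\ell\,(e^\eta Q-P)<0<\sum_x\tilde a'\,\ell\,(e^{\eta'}Q-P)=E_{p'}f,$$
and the $k$-way tables differ.

We now prove (2.). Let $n=d-1$. For $0<\epsilon<1/2$, define $\beta_0$ and $\beta'$ by
$$e^{\beta_0}=1-\epsilon+\epsilon e^\beta,\qquad e^{\beta_0+\beta'}=\epsilon+(1-\epsilon)e^\beta .$$
Fix $\epsilon$ so small that $\beta_0<\beta/2<\beta_0+\beta'$ and $\kappa(\beta')>c$. Removing the edge $vv'$ splits $(\M,E_\A)$ into two trees, rooted at $v$ and $v'$, in which every interior vertex has $n$ children. Give their edges the interaction $\beta$, and their interior vertices the main effect $-n\beta/2$.

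Let ${\cal T}_u$ be the subtree formed by $u$ and its descendants. Call a measure on $\{0,1\}^{{\cal T}_u}$ {\it admissible} if it is a positive function of the buffer variables of ${\cal T}_u$ times the factors of $w_\theta$ belonging to ${\cal T}_u$. Positive combinations of admissible measures are admissible.

We first construct admissible probabilities $\mu_u^0,\mu_u^1$ such that $\mu_u^i(X_u=i)=1-\epsilon$. This is immediate for $u\in\B$. Suppose it is done for the children $u_1,\ldots,u_n$ of $u$. For $z\in\{0,1\}^n$, the measure
$$\pi_z=\exp\Big\{\beta x_u\Big(\sum_{i=1}^nx_{u_i}-\frac n2\Big)\Big\}\prod_{i=1}^n\mu_{u_i}^{z_i}$$
is admissible. Summing out the subtree ${\cal T}_{u_i}$ gives the factor $e^{x_u(\beta_0+\beta'z_i)}$. So the log-odds of $X_u$ under $\pi_z$ are $n(\beta_0-\beta/2)+\beta'|z|$. For large $d$, the event $X_u=1$ has probability below $\epsilon$ under the normalized $\pi_{(0,\ldots,0)}$, and above $1-\epsilon$ under the normalized $\pi_{(1,\ldots,1)}$. Mixtures of these two give $\mu_u^0$ and $\mu_u^1$. The condition on $d$ does not depend on $r$.

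Next, let $C>1$ and $u\in\{v,v'\}$. We construct admissible measures $\nu_u^0,\nu_u^1$ such that
\be\label{hidden}
\nu_u^1\mbox{ and }C^{-x_u}\nu_u^0\mbox{ have the same marginal on }\{u\}\cup S,\quad\mbox{for all }S\subset{\cal T}_u,\;|S|\le k.
\ee
If $u\in\B$, take $\nu_u^0=1$ and $\nu_u^1=C^{-x_u}$. Otherwise apply Lemma \ref{dual} with $\beta'$ in place of $\beta$ and a constant between $c$ and $\kappa(\beta')$, and put $\nu_u^i=\sum_z\alpha^i(z)\pi_z$. The set $S$ meets at most $k$ of the subtrees ${\cal T}_{u_i}$. The marginal of $\pi_z$ at a given $(x_u,x_S)$ is therefore $e^{x_u\beta'|z|}$ times a function of at most $k$ coordinates of $z$. So \eqref{hidden} follows from Lemma \ref{dual}.

Finally, we choose $C$. As $C\to\infty$, the functions $C^{x/2}$ and $C^{-x/2}$ on $\{0,1\}$, divided by their maxima, tend to the indicators of $1$ and $0$. Hence there is $C$, depending only on $\beta$, such that for all $|\tau|\le\beta$
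$$e^{-\tau x_vx_{v'}}=\sum_{i,j\in\{0,1\}}c_{ij}(\tau)\,C^{(\frac12-i)x_v+(\frac12-j)x_{v'}}\qquad\mbox{with all }c_{ij}(\tau)>0 .$$
The measure
$$p_\tau=e^{\tau x_vx_{v'}}\sum_{i,j}c_{ij}(\tau)\,\nu_v^i\otimes\nu_{v'}^j$$
belongs to the relaxed model and has the required interactions. By \eqref{hidden}, it has the same $k$-way tables as $C^{-(x_v+x_{v'})/2}\,\nu_v^0\otimes\nu_{v'}^0$, which does not depend on $\tau$. Dividing by the common total mass completes the proof.
\epf

\noindent{\bf Example 2} Take $h=\beta$, so that each edge is positive, negative or absent. Above the order $\kappa(\beta)d$, the tables always decide which. Below it, on a tree, all three cases can give the same tables. Some values of the critical fraction are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\beta$&1&2&4&$\to\infty$\\
\hline
$\kappa(\beta)$&0.153&0.276&0.414&$\to1/2$\\
\hline
\end{tabular}
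\end{center}
If the variables are coded $\pm1$, the coupling is $J=\beta/4$ and $\kappa=\frac2\pi\arctan\tanh J$. The width is then of order $Jd$, so a bound proportional to the width says nothing when $J$ is large. In contrast, $\kappa<1/2$ for every $J$.

\section{Conclusion}
The relaxed marginal model leaves the distribution of the buffer completely free, yet the parameters at a vertex can be recovered without the table of the buffer. At a vertex of degree $d\ge4$, the smallest order that generically suffices is $\lfloor d/2\rfloor+1$. On trees and lattices, further hops reduce the variance of the relaxed estimate but leave this order unchanged. For interactions on a grid, the worst-case order on trees falls to the fraction $\kappa(\beta)$ of the degree.

Some questions are not settled here. By Theorems \ref{split} and \ref{half}, the smallest order that works at every distribution lies between $\lfloor d/2\rfloor+1$ and $\lceil d/2\rceil+2$, and we have not determined it exactly. The lower bound of Theorem \ref{grid} is proved for trees only. We have also not studied how much efficiency is lost when tables of minimal order replace the full table.

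\section{References}
\setlength{\parindent}{0pt}\setlength{\parskip}{2mm}

Beckermann, B. and Gryson, A., (2010), Extremal rational functions on symmetric discrete sets and superlinear convergence of the ADI method, {\it Constr. Approx.}, {\bf 32}, 393-428.

Besag, J., (1975), Statistical analysis of non-lattice data, {\it The Statistician}, {\bf 24}, 179-195.

Bochnak, J., Coste, M. and Roy, M.-F., (1998), {\it Real Algebraic Geometry}, Springer.

Bresler, G., Gamarnik, D. and Shah, D., (2014), Hardness of parameter estimation in graphical models, {\it Advances in Neural Information Processing Systems}, {\bf 27}.

Fisher, M.E., (1959), Transformations of Ising models, {\it Phys. Rev.}, {\bf 113}, 969-981.

Gilotte, A., Ben Yahmed, A. and Rohde, D., (2022), Learning from aggregated data with a maximum entropy model, arXiv:2210.02450.

Jayakumar, A., Shukla, S., Vuffray, M., Lokhov, A.Y. and Misra, S., (2026), Computationally sufficient statistics for Ising models, arXiv:2602.12449.

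Massam, H. and Wang, N., (2013), Distributed parameter estimation of discrete hierarchical models via marginal likelihoods, arXiv:1310.5666.

Massam, H. and Wang, N., (2015), A local approach to estimation in discrete loglinear models, arXiv:1504.05434.

Meng, Z., Wei, D., Wiesel, A. and Hero, A.O. III, (2014), Marginal likelihoods for distributed parameter estimation of Gaussian graphical models, {\it IEEE Trans. Signal Process.}, {\bf 62}, 5425-5438.

Minsky, M. and Papert, S., (1969), {\it Perceptrons}, MIT Press.

Mizrahi, Y.D., Denil, M. and de Freitas, N., (2014), Distributed parameter estimation in probabilistic graphical models, arXiv:1406.3070.

Montanari, A., (2015), Computational implications of reducing data to sufficient statistics, {\it Electron. J. Statist.}, {\bf 9}, 2370-2390.

Rakhmanov, E.A., (1996), Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable, {\it Sb. Math.}, {\bf 187}, 1213-1228.

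Ray Choudhury, J., Verchand, K.A., Samworth, R.J. and Pananjady, A., (2026), Assumption-lean logistic regression with missing covariates, arXiv:2610.07292.

Schlingemann, D. and Werner, R.F., (2002), Quantum error-correcting codes associated with graphs, {\it Phys. Rev. A}, {\bf 65}, 012308.

Sherstov, A.A., (2013), The intersection of two halfspaces has high threshold degree, {\it SIAM J. Comput.}, {\bf 42}, 2329-2374.

Smolensky, R., (1987), Algebraic methods in the theory of lower bounds for Boolean circuit complexity, {\it Proceedings of the 19th ACM Symposium on Theory of Computing}, 77-82.

Stiemke, E., (1915), \"Uber positive L\"osungen homogener linearer Gleichungen, {\it Math. Ann.}, {\bf 76}, 340-342.

Vuffray, M., Misra, S., Lokhov, A.Y. and Chertkov, M., (2016), Interaction screening: efficient and sample-optimal learning of Ising models, {\it Advances in Neural Information Processing Systems}, {\bf 29}.

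Younes, L., (1996), Synchronous Boltzmann machines can be universal approximators, {\it Appl. Math. Lett.}, {\bf 9}, 109-113.

\end{document}
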